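# A Curvature Criterion for the Existence of a Convergence Rate in Inexact Line Search Filter Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cai put the Lagrangian, in place of the objective, into the filter of three inexact algorithms in order to avoid the Maratos effect. We ask what this choice does when the Hessian approximations are only bounded and uniformly positive definite. We consider runs converging to a nondegenerate minimizer, with Newton-type restoration and, for the unprojected algorithm, vanishing forcing terms. With the Lagrangian filter, the error of the $k$th iterate is bounded by an explicit negative power of $k$, and the exponent is sharp. With the objective filter and squared constraint violation, the same bound holds if $\sum_i\lambda_i^*\nabla^2c_i(x^*)$ is negative semidefinite on the tangent space. At every other nondegenerate minimizer, suitable matrices make the error exceed any prescribed null sequence infinitely often. The result for the Lagrangian filter assumes that the multiplier used to test a trial point is kept. If the full multiplier estimate is kept instead, the algorithms can cycle.

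## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $m<n$, are of class $C^2$.

Filters were introduced by Fletcher and Leyffer [1]. Wächter and Biegler proved global convergence of a line search version [2] and fast local convergence with second-order corrections [3]. Ulbrich [4] avoided these corrections by putting the Lagrangian into the filter; see also [2, Section 4.1] and the recent global analysis in [5]. Shen, Leyffer, and Fletcher [6] use a separate local filter for the same purpose.

Wang and Cai [7], continuing [8], combined a Lagrangian filter with inexact versions of Fontecilla's two-step secant methods [9]. Their local analysis assumes a Dennis–Moré condition. The other published local rates for filter methods known to us also rest on asymptotically accurate second-order information. Merit function methods are better understood: Byrd and Nocedal [10], for example, obtain R-linear convergence before any accuracy of the matrices is established.

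This raises a question. *If the Dennis–Moré condition is dropped, do the filter iterates have a rate of convergence at all, and does the multiplier in the filter matter?* Under the assumptions of Section 3.1, with squared constraint violation, the answer is as follows.

- The Lagrangian filter always has a polynomial rate, valid for every iterate and not just the best one so far (Theorem 1). For the parameters of [7] it is $\|x_k-x^*\|=O(k^{-15/37})$. The exponent is sharp (Theorem 3).
- The objective filter has a rate if and only if $\sum_i\lambda_i^*\nabla^2c_i(x^*)$ is negative semidefinite on the tangent space (Theorems 1 and 2). This decides the question at each individual minimizer. For example, there is no rate when $f$ is linear.
- If a trial point is tested with one multiplier and stored with another, even convergence can fail (Proposition 1).

These are worst-case statements over bounded, uniformly positive definite matrices. The matrices in our negative results are chosen for the purpose and are not generated by successive secant updates.

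Section 2 states the algorithms, and Section 3 proves the criterion. Section 4 gives the examples, and Section 5 concludes.

## 2. Algorithms

Norms are Euclidean. Let $g=\nabla f$, $A=\nabla c$, and $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. Let $\Pi(x)$ be the orthogonal projector onto the null space of $A(x)^T$. The directions of [7] are given by

$$W_k\hat u_k=-\nabla_x\mathcal L(x_k,\lambda_k^+)+r_k,\qquad \|r_k\|\le\eta_k\|c_k\|,\qquad d_k=P_k\hat u_k-A_k^\dagger c_k.\tag{2}$$

With $S=A^TW^{-1}A$ and the index $k$ omitted, the three choices are:

(i) ALG 1: $\lambda^+=-S^{-1}A^TW^{-1}g$, $\;P=I$, $\;A^\dagger=W^{-1}AS^{-1}$.

(ii) ALG 2: $\lambda^+=-(A^TA)^{-1}A^Tg$, $\;P=I-W^{-1}AS^{-1}A^T$, $\;A^\dagger=A(A^TA)^{-1}$.

(iii) ALG 3: $\lambda^+=S^{-1}(c-A^TW^{-1}g)$, $\;P=\Pi$, $\;A^\dagger=W^{-1}AS^{-1}$.

The constraint violation is $h=\|c\|^p/p$, with $p=2$ as in [7] or $p=1$ as in [2]. The *Lagrangian filter* uses $d_k^\lambda=\lambda_k^+-\lambda_k$. The *objective filter* uses the same $d_k$ but sets $\lambda_k=d_k^\lambda=0$. Write $h_k=h(x_k)$, $\mathcal L_k=\mathcal L(x_k,\lambda_k)$, and

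$$h_k(\alpha)=h(x_k+\alpha d_k),\qquad \mathcal L_k(\alpha)=\mathcal L(x_k+\alpha d_k,\lambda_k+\alpha d_k^\lambda),$$

$$m_k(\alpha)=\alpha\left[g_k^Td_k-\lambda_k^Tc_k+(1-\alpha)c_k^Td_k^\lambda\right],\qquad \delta_k=-g_k^Td_k+\lambda_k^Tc_k-|c_k^Td_k^\lambda|.$$

Fix $\beta\in(0,1/2)$, $\gamma_h,\gamma_{\mathcal L},\varsigma\in(0,1)$, $\gamma_\alpha\in(0,1]$, $\tau>0$, $s_h>1$, and $s_{\mathcal L}>2s_h$. The switching, Armijo, and sufficient decrease conditions are

$$m_k(\alpha)<0\quad\text{and}\quad\alpha\,[-m_k(\alpha)/\alpha]^{s_{\mathcal L}}>\tau h_k^{s_h},\tag{3}$$

$$\mathcal L_k(\alpha)\le\mathcal L_k+\beta m_k(\alpha),\tag{4}$$

$$h_k(\alpha)\le(1-\gamma_h)h_k\quad\text{or}\quad\mathcal L_k(\alpha)\le\mathcal L_k-\gamma_{\mathcal L}h_k.\tag{5}$$

Put $\alpha_k^{\min}=\gamma_\alpha\min\{\gamma_h,\ \gamma_{\mathcal L}h_k/\delta_k,\ \tau h_k^{s_h}/\delta_k^{s_{\mathcal L}}\}$ if $\delta_k>0$, and $\alpha_k^{\min}=\gamma_\alpha\gamma_h$ otherwise.

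**Algorithm 1.** Start with $\mathcal F_0=\{(h,\mathcal L):h\ge h_{\max}\}$, where $h_{\max}>h_0$. For $k=0,1,\dots$:

1. Choose $W_k$ and compute $d_k$ and $d_k^\lambda$.
2. Try $\alpha=1,\varsigma,\varsigma^2,\dots$ while $\alpha\ge\alpha_k^{\min}$. Accept the first $\alpha$ for which $(h_k(\alpha),\mathcal L_k(\alpha))\notin\mathcal F_k$ and either (3) and (4) hold, or (3) fails and (5) holds.
3. If $\alpha_k$ is accepted, set $(x_{k+1},\lambda_{k+1})=(x_k,\lambda_k)+\alpha_k(d_k,d_k^\lambda)$.
4. If a step satisfying (3) was accepted, call the iteration *$\mathcal L$-type* and keep the filter. Otherwise call it *augmenting* and set
$$\mathcal F_{k+1}=\mathcal F_k\cup\{(h,\mathcal L):h\ge(1-\gamma_h)h_k,\ \mathcal L\ge\mathcal L_k-\gamma_{\mathcal L}h_k\}.$$
5. (Restoration.) If no step was accepted, set $\alpha_k=1$ and $\lambda_{k+1}=\lambda_k+d_k^\lambda$, and find $x_{k+1}$ with $(h_{k+1},\mathcal L_{k+1})\notin\mathcal F_{k+1}$.

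Step 3 keeps the multiplier that was tested. The listing in [7] can be read as keeping $\lambda_k^+$ after a damped step. Proposition 1 treats that reading.

A *run* is an infinite sequence of iterations in which every $A_k$ has full rank and no $x_k$ is a KKT point. By construction, for every augmenting $j<k$,

$$h_k\le(1-\gamma_h)h_j\quad\text{or}\quad\mathcal L_k\le\mathcal L_j-\gamma_{\mathcal L}h_j.\tag{6}$$

Let $w_k$ be the smallest value of $\|c\|$ represented in $\mathcal F_k$. At a feasible iterate with $W_k$ positive definite, $\alpha_k^{\min}=0$ and (3) holds for every $\alpha$. Such an iteration does not augment the filter, so $w_k>0$ for all $k$.

## 3. Convergence Analysis

### 3.1. Assumptions L

**L1.** $c(x^*)=0$ and $\nabla_x\mathcal L(x^*,\lambda^*)=0$.

**L2.** $A(x^*)$ has full column rank.

**L3.** $H=\nabla_{xx}^2\mathcal L(x^*,\lambda^*)$ is positive definite on $T=\{u:A(x^*)^Tu=0\}$.

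**L4.** The $W_k$ are symmetric positive definite, and $\{W_k\}$ and $\{W_k^{-1}\}$ are bounded. Moreover $\eta_k\le1$, and $\eta_k\to0$ for ALG 1.

**L5.** Near $x^*$, restoration gives $\|x_{k+1}-x_k\|\le K_R\|c_k\|$ and $\|c_{k+1}\|\le K_R\|c_k\|^2$.

Assumption L5 holds if restoration takes one or more Gauss–Newton steps on $c=0$, stopping at an acceptable point. We assume L1–L3 throughout. A run is *admissible* if it satisfies L4 and L5 and $x_k\to x^*$.

Define

$$\sigma=\frac{s_{\mathcal L}}{s_h},\qquad b=\frac{s_{\mathcal L}-1}{ps_h-1},\qquad \nu=(\sigma-1)+(b-1).\tag{7}$$

Then $\sigma>p$, $b>1$, and $\sigma\le pb\le\nu+1$. For $p=2$, the last inequality is equivalent to $(s_h-1)(s_{\mathcal L}-2s_h)\ge0$. The curvature condition is

$$\sum_{i=1}^m\lambda_i^*\,u^T\nabla^2c_i(x^*)u\le0\quad\text{for all }u\in T.\tag{8}$$

Write $f^*=f(x^*)$ and

$$e_k=\|x_k-x^*\|,\qquad a_k=\|c_k\|,\qquad \mu_k=e_k^2+a_k.$$

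The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

### 3.2. The Line Search

Lemmas 1–3 are quantitative forms of arguments in [2]. They apply to both filters when $x_k$ lies in a small neighborhood $\Omega$ of $x^*$, the $\lambda_k$ are bounded, and, for ALG 1, $\eta_k$ is small. The neighborhood and the constants depend only on the problem, the parameters, and the bounds on $W_k$, $W_k^{-1}$, and $\lambda_k$.

**Lemma 1.** *The vector $\rho_k=c_k+A_k^Td_k$ is zero for ALG 2 and ALG 3 and is $O(\eta_ka_k)$ for ALG 1. Also $\|d_k\|\le Ce_k$, and for $0<\alpha\le1$,*

$$\kappa e_k^2-Ca_k\le\delta_k\le-m_k(\alpha)/\alpha\le\delta_k+Ca_k\le C\mu_k,\tag{9}$$

$$\|c(x_k+\alpha d_k)\|\le(1-\alpha/2)a_k+C_0\alpha^2e_k^2,\tag{10}$$

$$|\mathcal L_k(\alpha)-\mathcal L_k-m_k(\alpha)|\le C\alpha(a_k+\alpha e_k^2).\tag{11}$$

*Proof.* Substitution in (2) gives $\rho_k=A_k^TW_k^{-1}r_k$ for ALG 1 and $\rho_k=0$ otherwise. Let $Z_k$ be an orthonormal basis of the null space of $A_k^T$. In all three cases,

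$$d_k=-Z_k(Z_k^TW_kZ_k)^{-1}Z_k^Tg_k+O(a_k).$$

The map $x\mapsto(\Pi(x)g(x),c(x))$ vanishes at $x^*$. Its derivative there is $(\Pi(x^*)H,A(x^*)^T)$, which is injective by L3. Hence $\|Z_k^Tg_k\|+a_k$ lies between two positive multiples of $e_k$. This gives the bound on $d_k$ and (9). Finally, (10) and (11) follow from Taylor's formula for $f$ and from

$$c(x_k+\alpha d_k)=(1-\alpha)c_k+\alpha\rho_k+O(\alpha^2e_k^2).\qquad\square$$

Call iteration $k$ *nearly feasible* if $a_k\le\zeta e_k^2$.

**Lemma 2.** *There are $\zeta,\alpha_0\in(0,1)$ with the following properties.*

*(i) At a nearly feasible iteration, $\delta_k\ge\kappa e_k^2$, and (4) holds for $\alpha\le\alpha_0$.*

*(ii) Every $\mathcal L$-type iteration is nearly feasible and satisfies $\alpha_ke_k^2\ge\kappa\min\{\mu_k,w_k\}$.*

*(iii) Every augmenting iteration satisfies $a_k\ge\kappa\mu_k^b$.*

*Proof.* Part (i) follows from (9) and (11). Take $\zeta$ so small that also $[\delta_k/(\delta_k+Ca_k)]^{s_{\mathcal L}}\ge\varsigma$ at nearly feasible iterations. At such an iteration, (3) for $\alpha\le\varsigma$ implies (3) for $\alpha/\varsigma$.

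Let $k$ be nearly feasible and put

$$\bar\alpha=\min\left\{\alpha_0,\ \frac{\max\{a_k,w_k\}}{4C_0e_k^2}\right\}.$$

For $\alpha\le\bar\alpha$, we have $\mathcal L_k(\alpha)<\mathcal L_k$, and (10) gives $\|c(x_k+\alpha d_k)\|<\max\{a_k,w_k\}$. By (6) or the definition of $w_k$, the trial pair is outside $\mathcal F_k$. Thus a tried value $\alpha\le\bar\alpha$ that satisfies (3) is accepted.

For (ii), conditions (3) and (9) give $a_k\le C\mu_k^{\sigma/p}$. Since $\sigma>p$, the iteration is nearly feasible if $\Omega$ is small. Moreover $\alpha_k>\varsigma\bar\alpha$, since otherwise $\alpha_k/\varsigma$ would have been accepted. This proves (ii).

Part (iii) is clear unless $k$ is nearly feasible. In that case, let $\alpha^s=\tau h_k^{s_h}/\delta_k^{s_{\mathcal L}}\ge\alpha_k^{\min}$. Every $\alpha>\alpha^s$ satisfies (3), so $\alpha^s\le\varsigma\bar\alpha$ would force an $\mathcal L$-type iteration. Therefore $\alpha^s>\varsigma\bar\alpha\ge\kappa a_k/e_k^2$. Since $a_k>0$, this gives $a_k^{ps_h-1}\ge\kappa e_k^{2(s_{\mathcal L}-1)}$. $\square$

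**Lemma 3.** *Consider a run that eventually stays in $\Omega$.*

*(i) Fix $s>1$ and $\kappa>0$. For $0<\ell\le1$, the number of augmenting iterations in $\Omega$ with $h_k\ge\kappa\max\{\mu_k,\ell\}^s$ is $O(\ell^{1-s})$.*

*(ii) $\liminf e_k=0$.*

*(iii) If $x_k\to x^*$, then $\sum\alpha_k=\infty$.*

*Proof.* (i) Consider those of the iterations that have $(1-\gamma_h)t<h_k\le t$. They satisfy $|\mathcal L_k-f^*|\le C\mu_k\le Ct^{1/s}$. By (6), their successive values $\mathcal L_k$ decrease by at least $\gamma_{\mathcal L}(1-\gamma_h)t$. There are therefore $O(t^{1/s-1})$ of them. Now sum over the geometric sequence of levels $t\ge\kappa\ell^s$.

(ii) Suppose that $e_k$ is bounded away from zero. Lemma 2(iii) and part (i), with $s=pb$, show that the filter is eventually constant. Then (4) and Lemma 2(ii) give $\mathcal L_k\to-\infty$, which is impossible.

(iii) If the sum is finite, restoration occurs finitely often. Afterwards $e_{k+1}\ge(1-C\alpha_k)e_k$, so $e_k$ cannot tend to zero. $\square$

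### 3.3. Existence of a Rate

In this subsection the run is admissible, and either the Lagrangian filter is used, or the objective filter is used and (8) holds. Put $\theta=0$ in the first case and $\theta=-\lambda^*$ in the second. Following [3], we use a penalty function purely as a tool of analysis. Ours is

$$\Phi_k=\mathcal L_k-f^*+\psi_k+\omega a_k,\qquad \psi_k=\max\{0,-\theta^Tc_k\},$$

with a *small* $\omega>0$. Call iteration $k$ *rising* if $\Phi_{k+1}>\Phi_k$.

**Lemma 4.** *There are $\omega>0$, an index $k_0$, and a positive sequence $\epsilon_k\to0$ such that the following hold for $k\ge k_0$.*

*(i) $\kappa\mu_k\le\Phi_k\le C\mu_k$ and $\psi_{k+1}\le\max\{\psi_k,\epsilon_k\mu_k\}$.*

*(ii) An $\mathcal L$-type iteration satisfies $\Phi_{k+1}\le\Phi_k-\kappa\min\{\mu_k,w_k\}$.*

*(iii) A rising iteration is augmenting and satisfies*

$$\mu_k\le Ch_k^{1/\sigma},\qquad \mu_k\le C(\mathcal L_k-f^*+\psi_k).\tag{12}$$

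*Proof.* Put $\pi_k=\lambda_k-\lambda^*-\theta$. For the objective filter, $\pi_k=0$. For the Lagrangian filter, $\lambda_k^+\to\lambda^*$ and $\lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_k\lambda_k^+$. Thus $\lambda_k$ is bounded, and it tends to $\lambda^*$ by Lemma 3(iii). In both cases $\pi_k\to0$ and $d_k^\lambda\to0$.

Let $E_k=\mathcal L(x_k,\lambda^*)-f^*$. By L1–L3, $\kappa e_k^2-Ca_k^2\le E_k\le Ce_k^2$. Also

$$\mathcal L_k-f^*+\psi_k=E_k+\max\{0,\theta^Tc_k\}+\pi_k^Tc_k.\tag{13}$$

This gives the bounds on $\Phi_k$ for any fixed $\omega>0$.

The direction $d_k$ is within $O(\mu_k)$ of $T$, and $\sum_i\theta_i\nabla^2c_i(x^*)$ is positive semidefinite on $T$. A second-order expansion of $\theta^Tc$ therefore shows that a line search step satisfies

$$\psi_{k+1}\le(1-\alpha_k)\psi_k+\alpha_k\epsilon_k\mu_k\tag{14}$$

for some $\epsilon_k\to0$. After restoration, $\psi_{k+1}=O(a_k^2)$. This proves (i).

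Suppose that $k$ is nearly feasible and its accepted step satisfies (4). By (10) and (14),

$$\Phi_{k+1}-\Phi_k\le\alpha_k\left(-\kappa e_k^2+\epsilon_k\mu_k+\omega C_0e_k^2\right)\le-\tfrac12\kappa\alpha_ke_k^2,\tag{15}$$

once $\omega$ is fixed small enough and $k$ is large. Lemma 2(ii) now gives (ii).

For restoration, (13) and L5 give $\Phi_{k+1}-\Phi_k\le-\omega a_k+o(a_k)<0$. For any line search step,

$$\pi_{k+1}^Tc_{k+1}-\pi_k^Tc_k=\pi_{k+1}^T(c_{k+1}-c_k)+\alpha_kc_k^Td_k^\lambda=o(\alpha_k\mu_k).$$

The other two terms on the right of (13) increase by at most $\alpha_k(Ce_k^2+o(a_k))$. With (10), this gives

$$\Phi_{k+1}-\Phi_k\le\alpha_k\left(Ce_k^2-\omega a_k/4\right).$$

A rising iteration is therefore a line search iteration with $a_k\le Ce_k^2$, and (13) gives the second inequality in (12).

By (ii), a rising step violates (3). If the iteration is not nearly feasible, then $h_k\ge\kappa\mu_k^p\ge\kappa\mu_k^\sigma$. If it is nearly feasible, then $\alpha_k>\alpha_0$ by (15), and the failure of (3) again gives $h_k\ge\kappa\mu_k^\sigma$. $\square$

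The next lemma is the key point: a run that has come close to $x^*$ cannot move far away again.

**Lemma 5.** *If $k_0$ is large enough, then for every augmenting $j\ge k_0$ and every $K\ge j$,*

$$\mu_K\le C\max\{\mu_j,h_j^{1/\sigma}\}.$$

*Proof.* Let $R$ be the maximum on the right. Put $\bar\mu=\max_{j\le k\le K}\mu_k$ and $\bar\epsilon=\sup_{k\ge k_0}\epsilon_k$. Lemma 4(i) gives $\psi_k\le CR+\bar\epsilon\bar\mu$ for $j\le k\le K$.

Let $k\in[j,K)$ be rising. By (6), either $h_k\le h_j$ or $\mathcal L_k\le\mathcal L_j\le f^*+CR$; this is trivial for $k=j$. The corresponding inequality in (12) gives $\mu_k\le C(R+\bar\epsilon\bar\mu)$. Also $\mu_{k+1}\le C\mu_k$ by Lemma 1.

The maximum of $\Phi$ over $[j,K]$ is attained at $j$ or just after a rising iteration. Hence $\bar\mu\le C(R+\bar\epsilon\bar\mu)$. Increasing $k_0$ does not change $C$, so we can arrange $C\bar\epsilon\le1/2$. $\square$

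**Theorem 1.** *Suppose that L1–L3 hold. Use the Lagrangian filter, or use the objective filter and assume (8). Then every admissible run of ALG 1, ALG 2, or ALG 3 satisfies*

$$\|x_k-x^*\|^2+\|c_k\|=O(k^{-1/\nu}),$$

*with a constant that may depend on the run.*

*Proof.* Fix a large $K$ and put $\ell=\mu_K$. Let $j\in[k_0,K)$ be augmenting. Lemmas 2(iii) and 5, with $\sigma\le pb$, give $h_j\ge\kappa\max\{\mu_j,\ell\}^{pb}$. If $j$ is rising, (12) and Lemma 5 give $h_j\ge\kappa\max\{\mu_j,\ell\}^{\sigma}$. By Lemma 3(i), the interval $[k_0,K)$ contains $O(\ell^{1-pb})$ augmenting iterations and $O(\ell^{1-\sigma})$ rising ones.

Since $w_{k_0}>0$, we have also shown that $w_K\ge\kappa\mu_K^b$, with $\kappa$ independent of $K$. Moreover $\Phi_k\ge\kappa\ell^b$ on $[k_0,K]$. Indeed, $\Phi$ decreases from $k$ to the first index $j\ge k$ that is augmenting or equal to $K$, and $\mu_j\ge\kappa\ell^b$ at that index. Lemma 4(ii) now shows that every $\mathcal L$-type iteration in $[k_0,K)$ satisfies

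$$\Phi_{k+1}\le\Phi_k-\kappa\max\{\Phi_k,\ell\}^b.$$

Consider a block of consecutive non-rising iterations. By convexity, each $\mathcal L$-type step increases $\Phi^{1-b}$ by at least $\kappa(b-1)$. So $O(\ell^{1-b})$ such steps start with $\Phi_k>\ell$. Each remaining one decreases $\Phi$ by at least $\kappa\ell^b$, so there are $O(\ell^{1-b})$ of those as well. Consequently

$$K-k_0\le C\ell^{1-pb}+C\ell^{1-\sigma}\ell^{1-b}\le C\ell^{-\nu}.\qquad\square$$

### 3.4. Nonexistence of a Rate

We first record how to prescribe a direction.

**Lemma 6.** *Let $A^Td=-c$, $u=\Pi d$, and $\bar g=\Pi g$. Suppose that $-\bar g^Tu\ge\kappa\max\{\|u\|^2,\|\bar g\|^2\}>0$. Then*

$$W=I-\frac{uu^T}{u^Tu}-\frac{\bar g\bar g^T}{\bar g^Tu}\tag{16}$$

*is positive definite, and $\|W\|$ and $\|W^{-1}\|$ are bounded in terms of $\kappa$. With this matrix and $r=0$, all three algorithms produce $d$.*

*Proof.* The matrix is positive semidefinite and equals the identity on the orthogonal complement of $\operatorname{span}\{u,\bar g\}$. Moreover $\|W\|\le1+1/\kappa$ and $\det W=-\bar g^Tu/\|u\|^2\ge\kappa$. Since $WA=A$ and $Wu=-\bar g$, each algorithm returns $u-A(A^TA)^{-1}c=d$. $\square$

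**Theorem 2.** *Suppose that L1–L3 hold and (8) fails. Use the objective filter, any of ALG 1–3, and any restoration procedure satisfying L5. If $p=1$, assume that $\gamma_{\mathcal L}$ is below a positive constant depending on the problem and on $\varsigma$. Then for every positive sequence $\varepsilon_k\to0$ there is an admissible run, with $r_k=0$, such that*

$$\|x_k-x^*\|\ge\varepsilon_k\quad\text{for infinitely many }k.$$

*The bounds on $W_k$ and $W_k^{-1}$ do not depend on $\{\varepsilon_k\}$.*

*Proof.* We alternate two phases. The first approaches $x^*$ for as long as we wish. The second moves away, with $f$ decreasing, to a distance fixed before the length of the first phase is chosen.

*Constants.* Choose $\xi\in T$ with $\xi^TH\xi=1$ such that

$$q:=\chi^T\lambda^*>0,\qquad\text{where }\chi_i=\xi^T\nabla^2c_i(x^*)\xi.$$

If $q\ge1$, take $\vartheta=3$. If $q<1$, take

$$\max\{2,\ 2\varsigma/(1-q)\}<\vartheta<2/(1-q).$$

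Put $N_1=\vartheta/(2\vartheta-4)>1/2$. Choose a power $\hat\alpha$ of $\varsigma$ such that

$$\tfrac12(1-q)\vartheta^2-\vartheta+\hat\alpha qN_1<0.\tag{17}$$

For $q\ge1$ we take $\hat\alpha=1$, which makes the left side $3/2-3q$. For $q<1$ we take $\hat\alpha$ small and also require $\hat\alpha N_1<1$. Let $\varrho_1=\vartheta/\hat\alpha$, and let $\varrho_0\le1/8$ be a sufficiently small positive number depending on $\|\lambda^*\|$ and $\|\chi\|$.

*Directions.* Write $x-x^*=t\xi+y+y'$, with $y\in T$, $y\perp\xi$, and $y'\perp T$. Put $a=\|c(x)\|$, $\hat a=a+\|y\|/(2K_R)$, and $K_0=2N_1\|\chi\|$. We work in

$$\mathcal D=\{x\in\Omega:\ 0<|t|\le t_0,\ \hat a\le K_0t^2\}.$$

The number $t_0$ is chosen last, and $o(1)$ means uniformly small as $t_0\to0$. In $\mathcal D$ we have $x-x^*=t\xi+O(t^2)$.

For $\varrho\in\{\varrho_0,\varrho_1\}$, let $d=-\varrho t\xi-y+y''$, where $y''\perp T$ is determined by $A^Td=-c$. Then

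$$d=-\varrho t\xi+O(t^2),\qquad \Pi g=t\,\Pi(x^*)H\xi+o(t).$$

So Lemma 6 produces $d$ with uniformly bounded $W$ and $W^{-1}$. With $F=f-f^*$, Taylor's formula gives, along the step,

$$\begin{aligned}
&t(\alpha)=(1-\alpha\varrho)t,\qquad y(\alpha)=(1-\alpha)y,\\
&c(\alpha)=(1-\alpha)c+\tfrac12(\alpha\varrho t)^2(\chi+o(1)),\\
&F(\alpha)=\tfrac12t(\alpha)^2-c(\alpha)^T\lambda^*+o(t^2),\\
&g^Td=-\varrho t^2+c^T\lambda^*+o(t^2).
\end{aligned}\tag{18}$$

*Inward phase.* Start in $\mathcal D$ with $|t|\le t_0/2$ and with whatever filter has accumulated. Suppose for the moment that $\varrho_0$ is used forever. By (18), each of the ratios $R=\hat a/t^2$ and $R=a/t^2$ satisfies

$$R_{k+1}\le(1-\alpha_k/2)R_k+\tfrac32\alpha_k\varrho_0^2\|\chi\|\tag{19}$$

at line search steps. Restoration decreases $\hat a$ by at least $a/4$ and changes $t^2$ by $O(|t|a)$. Hence both kinds of step preserve $\hat a\le K_0t^2$. For $R=a/t^2$, inequality (19) also holds at restoration steps, by L5.

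The quantity $V=|t|+2K_Ra/\|\xi\|$ decreases at both kinds of step, and $|t|\le V\le2|t|$. Thus the iterates stay in $\mathcal D$, and Lemma 3(ii) gives $x_k\to x^*$.

By Lemma 3(iii) and (19), there is $k_1$ such that $a_k\le4\varrho_0^2\|\chi\|t_k^2$ for $k\ge k_1$. Up to errors $(O(\varrho_0^2)+o(1))t_k^2$, the quantities $F_k$, $F_k(1)$, and $g_k^Td_k$ then equal $t_k^2/2$, $(1/2-\varrho_0)t_k^2$, and $-\varrho_0t_k^2$. For small $\varrho_0$ and $k\ge k_1$, the unit step therefore satisfies (4), and

$$F_k>0,\qquad F_k(1)\le(1-\varrho_0)F_k<F_k-\gamma_{\mathcal L}h_k.\tag{20}$$

Since $F_k\to0$, there are arbitrarily large $k_2$ with $F_{k_2}=\min_{k_1\le j\le k_2}F_j$. If $k_2$ is large, the unit trial point has $\|c\|<w_{k_1}$, so its pair is outside $\mathcal F_{k_1}$. By (20), it also avoids every region added since $k_1$ and satisfies (5). It is accepted, and for $k=k_2+1$,

$$F_k<F_j-\gamma_{\mathcal L}h_j\qquad(k_1\le j<k).\tag{21}$$

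We end the phase there. The choice of $k_2$ does not affect $w_{k_1}$.

*Outward phase.* Fix $0<\bar t\le t_0/2$ with $K_0\bar t^2<w_{k_1}$, and use $\varrho_1$ while $|t|\le\bar t/(\vartheta-1)$. We show by induction that $\hat\alpha$ is accepted, that (21) persists, and that $y=0$ and

$$c=Nt^2(\chi+o(1)),\qquad \frac{\varrho_0^2}{2(1-\varrho_0)^2}\le N\le N_1.\tag{22}$$

These properties hold after the unit step at $k_2$. By (22), $h\ge\kappa|t|^{2p}$, while $g^Td=O(t^2)$. Since $s_{\mathcal L}>ps_h$, condition (3) fails for every trial step. With $v=\alpha\varrho_1$, (18) gives

$$F(\alpha)-F=t^2\left[\tfrac12(1-q)v^2-v+\alpha qN+o(1)\right],$$

$$\|c(\alpha)\|-a=t^2\|\chi\|\left[\tfrac12v^2-\alpha N+o(1)\right].$$

Trials with $\alpha>\hat\alpha$ occur only if $q<1$. For them, $v\ge\vartheta/\varsigma>2/(1-q)$ and $\alpha N<v/2$. Both brackets are positive, so these trials are rejected. In this case we also have $\delta=t^2(\varrho_1-qN+o(1))\ge N_1t^2$. Hence $\alpha^{\min}\le\gamma_{\mathcal L}h/\delta<\hat\alpha$.

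At $\alpha=\hat\alpha$, (17) gives $F(\hat\alpha)-F\le-\kappa t^2<-\gamma_{\mathcal L}h$. This inequality and the bound on $\alpha^{\min}$ use $h=O(t^4)$ if $p=2$, and the smallness of $\gamma_{\mathcal L}$ if $p=1$.

The trial point has $t^+=-(\vartheta-1)t$ and satisfies (22) with

$$N^+=\frac{(1-\hat\alpha)N+\vartheta^2/2}{(\vartheta-1)^2}\in[1/2,N_1].$$

The errors in (22) do not accumulate, since each is a convex combination of the preceding error and the one in (18). The trial point lies in $\mathcal D$ and has $\|c\|\le K_0\bar t^2<w_{k_1}$. Together with (21), this shows that it is accepted, and the induction is complete.

If the phase starts with $|t|\le\bar t/(\vartheta-1)$, it ends after finitely many steps with $\bar t/(\vartheta-1)<|t|\le\bar t$.

*The run.* Start at $x^*+t\xi$ with $t>0$ small, and alternate the phases. In the $i$th pair of phases, first determine $k_1$, and then choose $\bar t\le1/i$ as above. Finally choose $k_2$ so large that $|t_{k_2+1}|\le\bar t/(\vartheta-1)$ and $\varepsilon_k<\|\xi\|\bar t/(\vartheta-1)$ for all $k\ge k_2$.

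The outward phase ends at an iterate with $e_k\ge|t_k|\|\xi\|>\varepsilon_k$. During that phase and the next inward phase, $|t|\le2/i$. Hence $x_k\to x^*$. $\square$

**Corollary 1.** *Under L1–L3, the following are equivalent for the objective filter with $p=2$.*

*(a) Condition (8) holds.*

*(b) Every admissible run satisfies $e_k=O(k^{-1/(2\nu)})$.*

*(c) There is a positive sequence $\varepsilon_k\to0$ such that every admissible run satisfies $e_k=O(\varepsilon_k)$.*

*Proof.* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). If (a) fails, Theorem 2 applied to $\sqrt{\varepsilon_k}$ contradicts (c). $\square$

If $f$ is linear, then $H=\sum_i\lambda_i^*\nabla^2c_i(x^*)$, so L3 excludes (8).

## 4. Examples

Both examples have $n=3$ and $c(x)=x_3+x_1x_2$, and they satisfy L1–L3 with $x^*=0$ and $\lambda^*=0$. Write $z=(x_1,x_2)$. If $A^Td=-c$ and $s$ consists of the first two components of $d$, then

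$$z(\alpha)=z+\alpha s,\qquad c(\alpha)=(1-\alpha)c+\alpha^2s_1s_2.\tag{23}$$

### 4.1. Sharpness of the Exponent

**Theorem 3.** *Let $f=\|z\|^2/2$. For all parameter values allowed in Section 2 and for either filter, ALG 1 has an admissible run, without residuals or restoration, such that $e_k^2\ge\kappa k^{-1/\nu}$ for all $k\ge1$.*

*Proof.* Call $s$ *allowed* if $U:=-z^Ts\ge\|z\|^2/100$ and $\|s\|\le21\|z\|$. Formula (16) in $\mathbb R^2$ gives a matrix $B$ with $Bs=-z$, and with $B$ and $B^{-1}$ uniformly bounded.

Take $W=\operatorname{diag}(B,0)+AA^T$, which satisfies L4 near the origin. The tangent vector $u=(s,-x_2s_1-x_1s_2)$ satisfies $Wu=-g$, and $W^{-1}A=(0,0,1)^T$. Thus ALG 1 gives $\lambda^+=0$ and the step (23). With $\lambda_0=0$ the two filters coincide, and $m(\alpha)=-\alpha U$.

We use two kinds of step. By symmetry, we describe them for $|z_1|\ge|z_2|$.

*Target steps.* There is $\kappa_0>0$ with the following property. For $0.6\le f^+/f\le100$ and $|c^+|\le\kappa_0f$, some allowed unit step reaches the values $(f^+,c^+)$. If $f^+/f\le0.9$, it can be chosen to satisfy (4).

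To see this, take $s=(-tz_1,-c^+/(tz_1))$ with $1/25\le t\le20$. When $c^+=0$, the ratio $f^+/f$ equals $1-(2t-t^2)z_1^2/\|z\|^2$. It exceeds $0.9$ at $t=1/25$, is below $0.6$ at $t=3/4$, and exceeds $100$ at $t=20$. For $t\le3/4$,

$$f^+-f+U/2=-t(1-t)z_1^2/2<0.$$

The inequalities defining an allowed step are also strict. By homogeneity and compactness, all of these persist for small $|c^+|/f$, and the intermediate value theorem applies.

Every number in $(0,0.9]$ is a product of numbers in $[0.6,0.9]$. From a point with $h\le f/10$, we can therefore *descend* through feasible points to any target with $0<f^+\le0.9f$ and $|c^+|\le\kappa_0f^+$. Each step satisfies (4) and (5). All are accepted if the final pair is outside the filter, and only the first can augment it.

*Short steps.* At a point with $0\le c\le f/32\le1$, take $s=-(z_1,\varsigma z_1/2)/8$ and put $Q=s_1s_2$. This step is allowed, and

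$$\frac f{16}\le U\le\frac{3f}8,\qquad \frac{\varsigma f}{128}\le Q\le\frac{\varsigma U}8,\qquad f-\alpha U\le f(\alpha)\le f-\frac{\alpha U}2.\tag{24}$$

In particular, (4) always holds, $f(\alpha)\ge5f/8$, and $c(\alpha)>0$.

Restoration is not called. This is clear if $c=0$. If $c>0$, let $\alpha$ be the smallest power of $\varsigma$ with $\alpha\ge2c/U$. Then $\alpha^{\min}\le\alpha<c/Q$. This trial satisfies (4) and (5) and strictly decreases both $f$ and $c$, so it is acceptable.

*A stage.* For small $\ell>0$, define

$$\bar h=\bar a^p/p=\tau^{-1/s_h}(84\ell)^\sigma,\qquad M=\lfloor\ell/\bar h\rfloor,\qquad J=\lceil\log^2\ell\rceil.$$

Then $\bar a=o(\ell/J^2)$ and $J=o(M)$. A stage consists of rounds $i=0,\dots,M$. Round $i$ starts at a point $X_i$ with

$$c=\bar a,\qquad f=2\ell-i\bar h.$$

It makes one target step upward, takes some short steps, and descends to $X_{i+1}$. The last round descends instead to the start of the next stage, in which $\ell$ is replaced by $\ell/100$.

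At $X_i$ we have $U\le84\ell$, so (3) fails and the filter is augmented. In the rounds specified below, all values of $f$ lie in $[\ell,50\ell]$ until the last descent. Every other augmenting point has $f\ge6\ell$ and $c\le\bar a$. Thus regions from earlier stages play no role. Since $\gamma_{\mathcal L}<1$, each descent ends outside the filter.

*Rounds $i<J$.* Put $\varphi_i=(10+i/J)\ell$. Let $w$ be the smallest $|c|$ represented in the regions added in this stage, including that of $X_i$. All these regions come from points with $f\le\varphi_i-\ell/J$. They therefore cover

$$\{|c|\ge w,\ f\ge\varphi_i-\ell/J\}.\tag{25}$$

Make a target step to $f=\varphi_i$, $c=w(1-w/\ell)$. Its pair is outside the filter, and it is accepted by the first test in (5). Now take one short step, for which $Q\ge\varsigma\ell/13$ and $U<5\ell$.

Every trial $\alpha\ge26w/(\varsigma\ell)$ is rejected. Indeed, (23) gives $c(\alpha)\ge w$. If $\alpha\le1/(5J)$, the trial lies in (25). Otherwise $c(\alpha)\ge\alpha^2Q\ge\bar a$, and the trial lies in the region of $X_i$.

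The accepted step therefore has $\alpha<26w/(\varsigma\ell)$. If it satisfies (3), then $w^{ps_h}\le Cw\ell^{s_{\mathcal L}-1}$, that is, $w\le C_1\ell^b$. If it does not, the augmentation multiplies $w$ by at most $(1-\gamma_h)^{1/p}$. Since $(1-\gamma_h)^{J/p}=o(\ell^b)$, after $J$ rounds the filter covers

$$\{|c|\ge\bar w,\ f\ge11\ell\},\qquad \bar w=C_1\ell^b.$$

*Rounds $i\ge J$.* Make a target step to $f=50\ell$, $c=0$. Take short steps until $f<25\ell$. By Lemma 3(ii) this takes a finite number $N$ of steps. All these iterates have $f\ge15\ell$, and hence $0\le c<\min\{\bar w,\bar a\}$.

Let $\Sigma$ be the sum of the $N$ step sizes. By (24), $\Sigma\ge1$ and $Q_k\ge\varsigma\ell/6$. Summing the second identity in (23) and using the Cauchy–Schwarz inequality gives

$$\frac{\varsigma\ell}{6}\,\frac{\Sigma^2}{N}\le\sum\alpha_k^2Q_k\le\bar w+\bar w\Sigma\le2\bar w\Sigma.$$

Thus $N\ge\kappa\ell^{1-b}$.

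The stage lasts at least $\kappa(M-J)\ell^{1-b}\ge\kappa\ell^{-\nu}$ iterations. Throughout the next stage, including its last descent, $f\ge10^{-4}\ell$. Hence $e_k^2\ge2f\ge\kappa k^{-1/\nu}$ there. Decreasing $\kappa$ covers the first stage, and $x_k\to0$ by construction. $\square$

For $s_h=1.5$ and $s_{\mathcal L}=3.2$, the exact worst-case order of $e_k$ in Theorem 1 is $k^{-15/37}$ when $p=2$ and $k^{-15/136}$ when $p=1$.

### 4.2. An Untested Multiplier

**Proposition 1.** *Use the Lagrangian filter with $p=2$ and, as in [7], $\beta=0.3$ and $\varsigma=1/2$. Change Step 3 so that $\lambda_{k+1}=\lambda_k^+$ for every step size. For $f=\|z\|^2/2+x_2c(x)$, each of ALG 1–3 has runs of period three arbitrarily close to $x^*$. Each run uses three positive definite matrices and no residuals or restoration.*

*Proof.* For small $\varepsilon>0$, take the following points and directions.

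| Point | $z/\varepsilon$ | $c$ | $s/\varepsilon$ | Accepted $\alpha$ |
|---|---|---|---|---|
| $X$ | $(1,1)$ | $5\varepsilon^2$ | $(-5,0)$ | $1$ |
| $Y$ | $(-4,1)$ | $0$ | $(0,-1)$ | $1$ |
| $Z$ | $(-4,0)$ | $0$ | $(10,2)$ | $1/2$ |

By (23), these steps form the cycle $X\to Y\to Z\to X$. At each point $\Pi g=(z,0)+O(\varepsilon^2)$ and $z^Ts\le-\varepsilon^2$, so Lemma 6 supplies the matrices. With them, all three algorithms give $\lambda^+=-x_2+O(\varepsilon^2)$.

Start at $X$ with multiplier $\lambda^+(Z)$, and put $\mathcal L_X=\mathcal L(X,\lambda^+(Z))=\varepsilon^2+O(\varepsilon^3)$. Here $m(1)=O(\varepsilon^2)$ and $h=25\varepsilon^4/2$, so (3) fails. The unit step reaches a feasible point and is accepted, and the region of $X$ enters the filter.

At $Y$ and $Z$, condition (3) holds. At $Y$, the unit step decreases $\mathcal L$ by $\varepsilon^2/2$ while $m(1)=-\varepsilon^2$, so it is accepted.

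At $Z$, we have $\mathcal L=8\varepsilon^2$. The unit trial has value $20\varepsilon^2+O(\varepsilon^3)$ and is rejected. The half step reaches $X$ and is tested with the value

$$\mathcal L\left(X,\tfrac12\lambda^+(Y)+\tfrac12\lambda^+(Z)\right)=\mathcal L_X-\tfrac52\varepsilon^3+O(\varepsilon^4)<\mathcal L_X-\gamma_{\mathcal L}h(X).$$

Its pair is outside the filter. It satisfies (4), whose right side is $2\varepsilon^2$, and is accepted. The multiplier is then reset to $\lambda^+(Z)$. The next augmentation adds the same region as before, so the cycle repeats. $\square$

The proof never uses the second test in (5). It therefore also applies when that test is evaluated at $\lambda_k^+$, as in the listing in [7].

## 5. Conclusions

The multiplier in a filter has an effect beyond the acceptance of unit steps. Under Assumptions L, the Lagrangian filter limits how far a convergent run can move back from the solution, and this yields a sharp polynomial rate for every iterate. With squared constraint violation, the objective filter has a rate exactly when the curvature condition (8) holds. Replacing the tested multiplier by the full estimate can destroy convergence.

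We have not shown that matrices generated by BFGS or DFP updates produce any of the slow or cyclic runs. For the unsquared violation, necessity of (8) is proved only for small $\gamma_{\mathcal L}$.
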